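\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\title{\Large\bf A set-valued Stegall principle and the critical number of objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} A set-valued Ekeland principle produces one minimal point, by a perturbation centred at that point. We ask when one small linear perturbation solves the whole problem. We consider set-valued maps from a closed bounded, possibly nonconvex, subset of a Banach space $X$ into $\R^m$, ordered by a closed convex cone with interior. The maps are lower semicontinuous, closed-valued and bounded below with respect to the cone. If $X$ is separable and has the Radon--Nikod\'ym property, then after a generic linear perturbation every attained vector is dominated by a value at a minimal point. Attaining the entire boundary of the upper image depends on the number of objectives. In $\ell_q$, with the coordinate order, it can always be achieved if and only if $(m-1)(q-1)<1$. In infinite-dimensional Hilbert space it already fails for two linear objectives. For bounded values, the coordinate order and $m\ge2$, the set containing form holds in $\ell_q$ for all starting points at once if and only if $q=1$. The main tool is a simultaneous Stegall principle for Lipschitz families of functions indexed by a compact metric space $P$. In $\ell_q$, $1<q\le2$, it is valid exactly when $P$ has zero Hausdorff measure of dimension $1/(q-1)$.
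\end{quote}

\section*{\large\bf 1. Introduction}

Qiu [13] derived a large class of set-valued versions of Ekeland's variational principle (briefly, EVP) from one principle on pre-ordered sets; see also [5, 6, 7]. Their conclusions have the set containing form. For an ordering cone $D$, a direction $k_0$ and a generalized distance $p$, they assign to a starting point $x_0$ a point $\hat x$ with
$$f(x_0)\subset f(\hat x)+p(x_0,\hat x)k_0+D,\qquad
f(\hat x)\not\subset f(x)+p(\hat x,x)k_0+D\quad(x\ne\hat x).$$
In [14], in order to include the weak $\tau$-functions of [10], he allowed $p$ to vanish at pairs of distinct points. What is then needed is a bound on ties: of two distinct points below a given one, at least one must lower the scalarizing function.

Here we study a perturbation with far more zeros, namely $p(x,x')=u(x'-x)$, where $u$ is a small continuous linear functional. It has an advantage over distances. The perturbed map $f_u(x)=f(x)+u(x)k_0$ does not depend on $\hat x$, so we may ask for one $u$ that serves the whole problem.

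Let $f$ be defined on a closed bounded subset $C$ of a Banach space $X$ and take subsets of $\R^m$ as values. Call $\hat x$ {\it minimal} for $f_u$ if $f_u(\hat x)\subset f_u(x)+D$ implies $f_u(x)\subset f_u(\hat x)+D$. Write $I_u=f_u(C)+D$ for the upper image. There are three natural requirements.

\medskip
(P1) Every $y\in I_u$ lies in $f_u(\hat x)+D$ for some minimal $\hat x$.

(P2) $I_u$ is closed.

(P3) For every $x_0\in C$ there is a minimal $\hat x$ with $f_u(x_0)\subset f_u(\hat x)+D$.
\medskip

For $m=1$ each of them says that the minimum is attained, and Stegall's principle [16] gives this for generic $u$ when $X$ has the Radon--Nikod\'ym property (RNP). For single-valued maps, (P1) and (P3) are the domination property. Property (P2) says that every trade-off which can be approached is realized. Together, (P1) and (P2) say that the minimal points attain the infimum in the lattice sense of [1, 8], with no closure needed.

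We show that for $m\ge2$ the three requirements separate. Under the hypotheses on $f$ and $D$ listed in Section 3, (P1) holds generically in every separable space with the RNP. Property (P2) holds generically if $X=Z^*$ and the modulus of asymptotic smoothness of $Z$ is $o(\tau^m)$. If $D$ is pointed and some operator $\ell_{m/(m-1)}\to X$ is noncompact, then (P2) fails for an open set of linear objectives on a suitable $C$. For $X=\ell_q$ and $D=\R^m_+$ these two results leave no gap:
$$\hbox{(P2) can always be achieved}\quad\Longleftrightarrow\quad(m-1)(q-1)<1.$$
For the same cone and maps with bounded values, (P3) can always be achieved in $\ell_1$ and in no other $\ell_q$, $q<\infty$.

The vector perturbation principles known to us, such as [3, 4, 15], concern one efficient point. The generic results of [20] concern whole sets of minimal values, but on boundedly compact spaces and with arbitrary continuous perturbations. The closest work on families of functions is that of Topalova and Zlateva, who treat convergent sequences [17] and generic values of a parameter [18]. In [2] the functions are convex and the perturbation varies with the parameter. We need one linear perturbation for every member of a continuum of nonconvex functions. Conditions of the type $o(\tau^m)$ on asymptotic smoothness, and the idea of weighing an averaged gain against such a modulus, occur in the work of Lindenstrauss, Preiss and Ti\v ser [11] on Fr\'echet differentiability.

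Section 2 contains two substitutes for Qiu's bound on ties. Section 3 deduces the set-valued principles, and Section 4 proves that they are sharp in $\ell_q$.

\section*{\large\bf 2. A simultaneous variational principle}

Throughout, $X\ne\{0\}$ is a real Banach space and $C\subset X$ is a nonempty closed set with $\|x\|\le R$ on $C$, where $R>0$. Topological notions refer to the norm unless stated otherwise. We write $B_E$ for the closed unit ball of a space $E$, and $a_+=\max\{a,0\}$. A set is residual if it contains a dense $G_\delta$ set.

Let $(P,d)$ be a nonempty compact metric space. For $s>0$, its Hausdorff measure ${\cal H}^s(P)$ is zero if and only if $P$ has countable covers by balls whose radii $r_i$ make $\sum r_i^s$ arbitrarily small.

\medskip
{\bf Definition 2.1.} A family $\{\phi_t\}_{t\in P}$ of real functions on $C$ is {\it admissible} if every $\phi_t$ is lower semicontinuous and bounded below, and
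$$|\phi_t(x)-\phi_{t'}(x)|\le d(t,t'),\qquad x\in C,\ t,t'\in P.$$

For $u\in X^*$ and $\alpha\ge0$ put
$$v_t(u)=\inf_C(\phi_t+u),\qquad
M_t(u,\alpha)=\{x\in C:\ \phi_t(x)+u(x)\le v_t(u)+\alpha\},$$
and $M_t(u)=M_t(u,0)$. The definitions give
$$M_t(u,\alpha)\subset M_{t'}\big(u',\ \alpha+2d(t,t')+2R\|u-u'\|\big).\eqno(2.1)$$

The modulus of asymptotic smoothness of a Banach space $Z$ (see [9]) is
$$\bar\rho_Z(\tau)=\sup_{\|w\|=1}\ \inf_E\ \sup_{e\in B_E}\big(\|w+\tau e\|-1\big),$$
where $E$ runs over the closed subspaces of finite codimension in $Z$.

\medskip
{\bf Theorem 2.1.} {\sl Let $X=Z^*$ and let $\{\phi_t\}_{t\in P}$ be admissible. Assume:

{\rm (A)} for every $c>0$, the sums $\sum_i\bar\rho_Z(cr_i)/r_i$, taken over finite covers of $P$ by balls of radii $r_i>0$, have infimum $0$.

Then for all $u$ in a residual subset of $X^*$:

{\rm (a)} $M_t(u)\ne\emptyset$ for every $t\in P$;

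{\rm (b)} if $x_n\in M_{t_n}(u,\alpha_n)$ and $\alpha_n\to0$, then a subsequence of $(x_n)$ converges to a point of $\bigcup_{t\in P}M_t(u)$. In particular, this union is compact.}

\medskip
{\bf Proof.} For $\epsilon>0$, let $U_\epsilon$ consist of those $u\in X^*$ for which there are $\alpha>0$ and a finite-dimensional subspace $F\subset X$ with
$${\rm dist}(x,F)\le\epsilon\quad\hbox{for all }t\in P,\ x\in M_t(u,\alpha).\eqno(2.2)$$
By (2.1), $U_\epsilon$ is open. To prove that it is dense, fix $u_0\in X^*$ and $\delta>0$. We regard $Z$ as a subspace of $X^*$.

By (A), there is a finite cover of $P$ by balls with centres $t_i$ and radii $r_i$ such that the numbers
$$\tau_i=4r_i/\epsilon,\qquad\beta_i=2R\delta\,\bar\rho_Z(\tau_i/\delta)$$
satisfy $\sum\beta_i/r_i<1$. Choose $\mu_i>\beta_i/r_i$ with $\sum\mu_i=1$. Then choose $0<\gamma\le R\delta$ with $4\gamma\le\mu_ir_i-\beta_i$ for all $i$. Define
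$$\Phi(z)=\sum_i\mu_iv_{t_i}(u_0+z)+2R\max\{\|z\|,\delta\},\qquad z\in Z.$$
Each $v_t$ is $R$-Lipschitz, so $\Phi(z)\ge\Phi(0)+R(\|z\|-2\delta)$. Hence there is $z$ with $\Phi(z)\le\inf\Phi+\gamma$, and it satisfies $\|z\|\le3\delta$. We show that $u=u_0+z$ belongs to $U_\epsilon$.

Write $z=\|z\|w$ with $\|w\|=1$, and pick $x_i\in M_{t_i}(u,\gamma)$. There is a closed subspace $E\subset Z$ of finite codimension on which all $x_i$ vanish and such that
$$\|\pm\delta w+\tau_ie\|\le\delta+\frac{\beta_i+\gamma}{2R}
\quad\hbox{for all $i$ and all }e\in B_E.$$
If $\|z\|\le\delta$, then $z$ is a convex combination of $\pm\delta w$. If $\|z\|>\delta$, then $\|z-\delta w\|=\|z\|-\delta$. In both cases
$$2R\max\{\|z+\tau_ie\|,\delta\}\le2R\max\{\|z\|,\delta\}+\beta_i+\gamma,\qquad e\in B_E.\eqno(2.3)$$

Let $F=E^\perp\subset X$ and $\alpha=\min_i r_i$. The space $F$ is finite-dimensional, and ${\rm dist}(x,F)=\sup_{e\in B_E}e(x)$. Suppose that (2.2) fails. Then there are $t\in P$, $x\in M_t(u,\alpha)$ and $e\in B_E$ with $e(x)<-\epsilon$. Choose $i$ with $d(t,t_i)\le r_i$. By (2.1), $x\in M_{t_i}(u,3r_i)$. Evaluating at $x$, we obtain
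$$v_{t_i}(u+\tau_ie)\le v_{t_i}(u)+3r_i-\tau_i\epsilon=v_{t_i}(u)-r_i.$$
For $j\ne i$, evaluating at $x_j$ gives $v_{t_j}(u+\tau_ie)\le v_{t_j}(u)+\gamma$. Together with (2.3), this yields
$$\Phi(z+\tau_ie)\le\Phi(z)-\mu_ir_i+\beta_i+2\gamma\le\Phi(z)-2\gamma<\inf\Phi,$$
a contradiction. Thus $U_\epsilon$ is dense.

Now let $u\in\bigcap_kU_{1/k}$, and let $(x_n)$, $(t_n)$ be as in (b). For each $k$, all but finitely many $x_n$ lie within $1/k$ of a bounded part of a finite-dimensional subspace. So $(x_n)$ is totally bounded. Along a subsequence, $x_n\to x\in C$ and $t_n\to t\in P$. By (2.1) and lower semicontinuity, $x\in M_t(u)$. This proves (b). Taking $t_n$ constant and $\alpha_n=1/n$ in the same argument gives (a).\eop

{\bf Corollary 2.1.} {\sl Condition {\rm (A)} holds in each of the following cases:

{\rm (i)} $X=\ell_q$, $1<q<\infty$, and ${\cal H}^{1/(q-1)}(P)=0$;

{\rm (ii)} $\liminf_{\tau\to0}\bar\rho_Z(\tau)/\tau^m=0$, and $P$ lies in a normed space of dimension $m-1$;

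{\rm (iii)} $X=\ell_1$, $Z=c_0$, and $P$ is any compact metric space.}

\medskip
{\bf Proof.} Let $q'=q/(q-1)$. Taking for $E$ the vectors whose first $n$ coordinates vanish, with $n$ large, we get $\bar\rho_{\ell_{q'}}(\tau)\le(1+\tau^{q'})^{1/q'}-1\le\tau^{q'}$. In the same way, $\bar\rho_{c_0}(\tau)=0$ for $\tau\le1$. Since $q'-1=1/(q-1)$ and $P$ is compact, (i) and (iii) follow. In case (ii), $P$ is covered by $O(r^{1-m})$ balls of radius $r$, and the sum in (A) is $O(\bar\rho_Z(cr)/r^m)$.\eop

Theorem 2.1 controls approximate ties. Exact ties can be controlled with no smoothness at all. The next proof is a parametric form of the argument used for the points of multiplicity of monotone operators; compare [19].

\medskip
{\bf Theorem 2.2.} {\sl Let $X$ be separable, let $\{\phi_t\}_{t\in P}$ be admissible, and let ${\cal H}^k(P)=0$ for a positive integer $k$. Then for all $u$ in a residual subset of $X^*$, no set $M_t(u)$ contains $k+1$ affinely independent points.}

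\medskip
{\bf Proof.} Fix a sequence $(u_l)$ in $X^*$ that separates the points of $X$. Consider the countably many systems consisting of an operator $L=(u_{l_1},\dots,u_{l_k}):X\to\R^k$, rational vectors $b_0,\dots,b_k\in\R^k$ and a rational $\theta>0$ such that
$$\max_{i,j}\langle a,b_i-b_j\rangle\ge3\theta|a|,\qquad a\in\R^k.\eqno(2.4)$$
Call $(t,u)$ {\it tied} for such a system if, for each $\alpha>0$ and each $i$, some $x\in M_t(u,\alpha)$ satisfies $|Lx-b_i|\le\theta$.

Suppose that $x_0,\dots,x_k\in M_t(u)$ are affinely independent. For a suitable $L$, so are $Lx_0,\dots,Lx_k$. Then there is a rational $\theta>0$ with $\max_{i,j}\langle a,Lx_i-Lx_j\rangle\ge5\theta|a|$ for all $a$. Choosing rational $b_i$ within $\theta$ of $Lx_i$, we obtain a system for which $(t,u)$ is tied.

It therefore suffices to fix a system and to show that
$$N=\{u\in X^*:\ (t,u)\hbox{ is tied for some }t\in P\}$$
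is nowhere dense. The tied pairs form a closed set by (2.1). As $P$ is compact, $N$ is closed.

Let $(t,u+L^*a)$ and $(t',u+L^*a')$ be tied. Choose $i,j$ that realize the maximum in (2.4) for the vector $a-a'$. Take $x\in M_t(u+L^*a,\alpha)$ with $|Lx-b_i|\le\theta$, and $x'\in M_{t'}(u+L^*a',\alpha)$ with $|Lx'-b_j|\le\theta$. Compare $x$ with $x'$ in the first problem, compare $x'$ with $x$ in the second, and add. This gives
$$\theta|a-a'|\le\langle a-a',Lx-Lx'\rangle\le2d(t,t')+2\alpha.$$
Let $\alpha\to0$. For every $u$, the set $\{a:\ u+L^*a\in N\}$ is thus a Lipschitz image of a subset of $P$. It has Lebesgue measure zero in $\R^k$, so $N$ has empty interior.\eop

\section*{\large\bf 3. Set-valued principles with linear perturbations}

Let $Y$ be a Euclidean space of dimension $m$, let $D\ne Y$ be a closed convex cone, and let $k_0\in{\rm int}\,D$. We scale the norm so that $k_0+B_Y\subset D$. In this section $f:C\to2^Y\setminus\{\emptyset\}$ satisfies the following conditions, familiar from [5, 14]:

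\medskip
(H1) $f$ is $D$-l.s.c., that is, $\{x\in C:\ y\in f(x)+D\}$ is closed for every $y\in Y$;

(H2) $f(x)+D$ is closed for every $x\in C$;

(H3) $f(C)\subset B_0+D$ for some bounded set $B_0$.
\medskip

The notation $f_u$, $I_u$ and the term minimal are as in Section 1. We write $x'\preceq_ux$ if $f_u(x)\subset f_u(x')+D$, and we put $S_u(x)=\{x'\in C:\ x'\preceq_ux\}$. For a nonempty compact set $B\subset Y$ we use the usual scalarization (compare [6])
$$\phi_B(x)=\inf\{r\in\R:\ B+rk_0\subset f(x)+D\},$$
and we write $\phi_y$ for $\phi_{\{y\}}$.

\medskip
{\bf Lemma 3.1.} {\sl The functions $\phi_B$ form an admissible family whenever $B$ runs over a set that is compact in the Hausdorff metric. Moreover,}
$$\phi_B(x)+u(x)\le r\quad\Longleftrightarrow\quad B+rk_0\subset f_u(x)+D.\eqno(3.1)$$

{\bf Proof.} The inclusion defining $\phi_B(x)$ holds for large $r$, because $k_0\in{\rm int}\,D$. Take a nonzero linear functional $\xi$ that is nonnegative on $D$. Then $\xi(k_0)>0$, and the inclusion implies $\xi(b)+r\xi(k_0)\ge\inf\xi(B_0)$ for $b\in B$. So $\phi_B$ is finite and bounded below.

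By (H2), the numbers $r$ for which the inclusion holds form a closed half-line. This gives (3.1). By (H1), the sublevel sets of $\phi_B$ are then closed. Finally, if $B$ and $B'$ have Hausdorff distance $\delta$, then $B'+\delta k_0\subset B+D$. Hence $\phi_{B'}\le\phi_B+\delta$.\eop

{\bf Lemma 3.2.} {\sl If $M_B(u)$ is nonempty and compact, then it contains a minimal point $\hat x$, and $S_u(\hat x)\subset M_B(u)$.}

\medskip
{\bf Proof.} By (3.1), every function $\phi_{B'}+u$ is monotone with respect to $\preceq_u$. Thus $S_u(x)\subset M_B(u)$ for all $x\in M_B(u)$. Let $(y_j)$ be dense in $Y$. The lower semicontinuous function
$$\eta=\sum_j2^{-j}\arctan(\phi_{y_j}+u)$$
attains its minimum over $M_B(u)$ at some $\hat x$. If $x\preceq_u\hat x$, then $x\in M_B(u)$, and no term of the series is larger at $x$ than at $\hat x$. So all terms are equal. By continuity in $y$, we get $\phi_y(x)+u(x)=\phi_y(\hat x)+u(\hat x)$ for all $y\in Y$. By (3.1), $f_u(x)+D=f_u(\hat x)+D$.\eop

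Fix a subspace $W$ with $Y=W\oplus\R k_0$. By (3.1), for $t\in W$,
$$t+rk_0\in I_u\quad\Longleftrightarrow\quad\phi_t(x)+u(x)\le r\hbox{ for some }x\in C.\eqno(3.2)$$
We use Stegall's principle in the following form (see [16] and [12, Chapter 5]). If $X$ has the RNP and $\phi$ is lower semicontinuous and bounded below on the closed bounded set $C$, then $\phi+u$ attains its minimum for all $u$ in a residual subset of $X^*$.

\medskip
{\bf Theorem 3.1.} {\sl Let $X$ be separable and have the RNP, and let $f$ satisfy {\rm (H1)--(H3)}. Then all $u$ in a residual subset of $X^*$ have the following property. For every $y\in I_u$ there is $\hat x\in C$ such that

{\rm (a)} $y\in f_u(\hat x)+D$;

{\rm (b)} $\hat x$ is minimal, and $S_u(\hat x)$ lies in an affine subspace of dimension at most $m-1$.}

\medskip
{\bf Proof.} Apply Theorem 2.2 with $k=m$ to $P=nB_W$, $n=1,2,\dots$. Apply Stegall's principle to $\phi_t$ for each $t$ in a countable dense set $W_0\subset W$. For a residual set of $u$, every $M_t(u)$ with $t\in W$ then has affine dimension at most $m-1$, and is therefore compact. Also $M_t(u)\ne\emptyset$ for $t\in W_0$.

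Let $y=t+rk_0\in I_u$. If $r=v_t(u)$, put $t'=t$. If $r>v_t(u)$, take $t'\in W_0$ with $2|t-t'|\le r-v_t(u)$. In both cases, by (3.2) and (2.1), the set $M_{t'}(u)$ is nonempty and $\phi_t+u\le r$ on it. The point $\hat x\in M_{t'}(u)$ given by Lemma 3.2 satisfies (a) and (b).\eop

{\bf Theorem 3.2.} {\sl Let $X=Z^*$, where $\liminf_{\tau\to0}\bar\rho_Z(\tau)/\tau^m=0$, and let $f$ satisfy {\rm (H1)--(H3)}. Then for all $u$ in a residual subset of $X^*$:

{\rm (a)} $I_u$ is closed;

{\rm (b)} every bounded subset of $I_u$ is contained in $f_u(K)+D$ for some relatively compact set $K$ of minimal points.

In particular, if $f(C)$ is bounded, then $I_u=f_u(K)+D$ for one such $K$.}

\medskip
{\bf Proof.} By Corollary 2.1(ii), Theorem 2.1 applies to each $P=nB_W$. Take $u$ in all the resulting residual sets. Every $v_t(u)$ is attained, so by (3.2)
$$I_u=\{t+rk_0:\ t\in W,\ r\ge v_t(u)\}.$$
This set is closed, since $v_t(u)$ is continuous in $t$.

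A bounded subset of $I_u$ involves only parameters $t$ in some $nB_W$. For each of these $t$, Lemma 3.2 gives a minimal point $\hat x_t\in M_t(u)$. By (3.1), $t+rk_0\in f_u(\hat x_t)+D$ whenever $r\ge v_t(u)$. The points $\hat x_t$ lie in a compact set by Theorem 2.1(b). This proves (b). For the last assertion, apply (b) to $f_u(C)$.\eop

In $\ell_1$ we obtain the set containing form itself, with one perturbation for all starting points.

\medskip
{\bf Theorem 3.3.} {\sl Let $X=\ell_1$, and let $f$ satisfy {\rm (H1)--(H3)} and have bounded values. Then all $u$ in a residual subset of $X^*$ have the following property. For every $x_0\in C$ there is $\hat x\in C$ such that

{\rm (a)} $f(x_0)\subset f(\hat x)+u(\hat x-x_0)k_0+D$;

{\rm (b)} $f(\hat x)\not\subset f(x)+u(x-\hat x)k_0+D$ whenever $f_u(x)+D\ne f_u(\hat x)+D$.}

\medskip
{\bf Proof.} The nonempty compact subsets of $nB_Y$ form a compact metric space. By Theorem 2.1 and Corollary 2.1(iii), for a residual set of $u$ all sets $M_B(u)$ are nonempty and compact. Given $x_0$, put $B={\rm cl}\,f(x_0)$ and take a minimal point $\hat x\in M_B(u)$. Then (b) holds. By (H2), $\phi_B(x_0)\le0$, so $\phi_B(\hat x)+u(\hat x)\le u(x_0)$. Now (3.1) gives (a).\eop

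\section*{\large\bf 4. The critical number of objectives}

We construct problems in which, for every small perturbation, the values accumulate on a flat piece of boundary. Some values lie below this piece, but together they dominate only a part of it. The first lemma supplies the level of the piece.

In Lemmas 4.1, 4.2 and Theorem 4.1 we assume that $1<q<\infty$, $q'=q/(q-1)$, and
$$s>q'-1\qquad\hbox{or}\qquad s=q'-1\ge1.\eqno(4.1)$$

{\bf Lemma 4.1.} {\sl For every $\epsilon>0$ there are $\kappa>0$ and convex functions $0=\Lambda_0\le\Lambda_1\le\cdots$ on $\ell_{q'}$ such that

{\rm (a)} $\Lambda_n(a)$ depends only on $a_1,\dots,a_n$, and $\Lambda_n(a)\le\kappa\|a\|^{q'}$;

{\rm (b)} the limit $\Lambda=\lim_n\Lambda_n$ satisfies}
$$\sum_{n\ge1}\big(\Lambda_{n-1}(a)+|a_n|-\Lambda(a)\big)_+^s\le\epsilon,\qquad\|a\|\le1.$$

{\bf Proof.} First let $s=q'-1\ge1$. Define recursively
$$T_n(a)=\Lambda_{n-1}(a)+|a_n|,\qquad
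\Lambda_n(a)=\min\Big\{\lambda\ge0:\ \sum_{j\le n}(T_j(a)-\lambda)_+^s\le\epsilon\Big\}.$$
If $T_1,\dots,T_n$ are convex, then the sum is jointly convex in $(a,\lambda)$, because $s\ge1$. Hence $\Lambda_n$ has a convex epigraph. The constraint becomes stronger with $n$, so $\Lambda_{n-1}\le\Lambda_n$.

To bound $\Lambda_n$, fix $a$ and put $V_n(\lambda)=\sum_{j\le n}(T_j-\lambda)_+^{q'}$, with $V_0=0$. Then
$$V_n(\Lambda_{n-1})=V_{n-1}(\Lambda_{n-1})+|a_n|^{q'}.$$
For $0\le\lambda<\Lambda_n$, the definition of $\Lambda_n$ gives
$$-V_n'(\lambda)=q'\sum_{j\le n}(T_j-\lambda)_+^s>q'\epsilon.$$
Integrating from $\Lambda_{n-1}$ to $\Lambda_n$, we get
$$V_n(\Lambda_n)+q'\epsilon\Lambda_n\le V_{n-1}(\Lambda_{n-1})+q'\epsilon\Lambda_{n-1}+|a_n|^{q'}.$$
Summation proves (a) with $\kappa=1/(q'\epsilon)$. Since $\Lambda\ge\Lambda_n$, every partial sum in (b) is at most $\epsilon$.

Next let $s>q'-1$, and put $\Lambda_n(a)=\kappa\sum_{j\le n}|a_j|^{q'}$. The $n$-th term in (b) is at most $|a_n|^s$, and it vanishes unless
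$$\kappa\sum_{j\ge n}|a_j|^{q'}<|a_n|.\eqno(4.2)$$
For $l\ge0$, let $N_l$ be the number of indices $n$ that satisfy (4.2) and $2^{-l-1}<|a_n|\le2^{-l}$. Applying (4.2) to the first of them gives $\kappa N_l2^{-(l+1)q'}\le2^{-l}$. So the sum in (b) is at most
$$\sum_{l\ge0}N_l2^{-ls}\le\frac{2^{q'}}\kappa\sum_{l\ge0}2^{-l(s-q'+1)},$$
which is at most $\epsilon$ for large $\kappa$.\eop

{\bf Lemma 4.2.} {\sl Suppose that there is a noncompact bounded operator $J:\ell_q\to X$. Let $P$ be a compact metric space and $\epsilon>0$. Then there are bounded sequences $(x_n)\subset X$, $(c_n)\subset\R$, a sequence $(t_n)\subset P$ and a nonempty bounded set $\Gamma\subset X\times\R$ such that

{\rm (a)} $\inf_{n\ne k}\|x_n-x_k\|>0$;

{\rm (b)} for all $(g,c)\in\Gamma$ and $t\in P$ there is a subsequence along which $x_n\to g$ weakly, $c_n=c$ and $t_n\to t$;

{\rm (c)} if $\|u\|\le1$ and $\lambda(u)=\inf\{c+u(g):(g,c)\in\Gamma\}$, then}
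$$\sum_n\big(\lambda(u)-c_n-u(x_n)\big)_+^s\le\epsilon.$$

{\bf Proof.} Let $(e_n)$ be the unit vector basis of $\ell_q$. We may assume that $\|J\|\le1$ and
$$\inf_n\ {\rm dist}\big(Je_n,\ {\rm span}\{Je_k:k<n\}\big)>0.\eqno(4.3)$$
Indeed, as $J$ is not compact, there is a normalized block sequence whose images $w_n$ are bounded away from $0$. These images tend weakly to $0$. For every finite-dimensional subspace $F$, weak lower semicontinuity of the norm gives $\liminf{\rm dist}(w_n,F)\ge\frac12\liminf\|w_n\|$. So a subsequence of the blocks satisfies (4.3). It is isometrically equivalent to $(e_n)$, and it remains to rescale $J$.

Take the functions of Lemma 4.1 and regard $\Lambda_k$ as a function on $\ell_{q'}^k$. At each point of a countable dense subset of the unit ball choose a supporting affine function
$$a\mapsto-c-\langle a,\tilde g\rangle,\qquad\tilde g\in{\rm span}\{e_1,\dots,e_k\}.$$
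Let $\Gamma_k$ be the set of these pairs $(\tilde g,c)$, and let $\Gamma_0=\{(0,0)\}$. On the ball of radius $2$ we have $0\le\Lambda_k\le2^{q'}\kappa$. Hence $\|\tilde g\|\le2^{q'}\kappa$ and $|c|\le(1+2^{q'})\kappa$. By continuity,
$$\Lambda_k(a)=\sup_{(\tilde g,c)\in\Gamma_k}\big(-c-\langle a,\tilde g\rangle\big),\qquad\|a\|\le1.\eqno(4.4)$$

Let $P_0$ be countable and dense in $P$. List $\big(\bigcup_k\Gamma_k\big)\times P_0$ as $(\tilde g_n,c_n,t_n)_{n\ge1}$, with each element occurring infinitely often. By inserting terms from $\Gamma_0\times P_0$, we arrange that $(\tilde g_n,c_n)\in\bigcup_{k<n}\Gamma_k$. Put
$$x_n=J(\tilde g_n+e_n),\qquad
\Gamma=\Big\{(J\tilde g,c):\ (\tilde g,c)\in\bigcup_k\Gamma_k\Big\}.$$
Then (a) follows from (4.3), and (b) holds because $Je_n\to0$ weakly.

For $\|u\|\le1$ put $a=J^*u$. By (4.4), $\lambda(u)=-\Lambda(a)$ and
$$\lambda(u)-c_n-u(x_n)\le\Lambda_{n-1}(a)+|a_n|-\Lambda(a).$$
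So (c) follows from Lemma 4.1(b).\eop

{\bf Theorem 4.1.} {\sl Assume {\rm (4.1)}. Suppose that ${\cal H}^s(P)>0$ and that some bounded operator $\ell_q\to X$ is noncompact. Then there are a closed bounded set $C\subset X$ and an admissible family $\{\phi_t\}_{t\in P}$ such that, for every $u$ with $\|u\|\le1$, some $\phi_t+u$ does not attain its infimum.}

\medskip
{\bf Proof.} Choose $\epsilon>0$ so that $P$ has no countable cover by closed balls of radii $r_n\ge0$ with $\sum r_n^s\le\epsilon$. Apply Lemma 4.2. The set $C=\{x_n\}$ is closed, bounded and discrete, and the functions $\phi_t(x_n)=c_n+d(t,t_n)$ form an admissible family.

Let $\|u\|\le1$. By Lemma 4.2(b), $v_t(u)\le\lambda(u)$ for all $t$. If $v_t(u)$ is attained at $x_n$, then
$$d(t,t_n)\le\lambda(u)-c_n-u(x_n).$$
By Lemma 4.2(c), these balls do not cover $P$.\eop

The next theorem allows each objective to be perturbed independently.

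\medskip
{\bf Theorem 4.2.} {\sl Let $Y$ and $D$ be as in Section 3, with $m\ge2$ and $D$ pointed. Suppose that some bounded operator $\ell_{m/(m-1)}\to X$ is noncompact. Then there are a closed bounded set $C\subset X$ and a nonempty open set of bounded linear operators $T:X\to Y$ for each of which

{\rm (a)} $T(C)+D$ is not closed;

{\rm (b)} ${\rm cl}\,T(C)$ has an efficient point that does not belong to $T(C)$.}

\medskip
{\bf Proof.} As $D$ is closed and pointed, some linear functional $\xi$ satisfies $2|y|\le\xi(y)$ on $D$. Put $D_\xi=\{y:\ |y|\le\xi(y)\}$. Take $k\in Y$ with $\xi(k)=1$, and let $P$ be the unit ball of $\ker\xi$.

Write $X=X_0\oplus X_1$, where $X_0$ is closed and $\dim X_1=m$, and fix an isomorphism $S:Y\to X_1$. The given operator remains noncompact after projection onto $X_0$. Apply Lemma 4.2 in $X_0$ with $q'=m$, $s=m-1$ and $\epsilon=1/2$. The set
$$C=\{x_n+S(t_n+c_nk):\ n\ge1\}$$
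is bounded and uniformly discrete, hence closed.

Let $T_0$ be $0$ on $X_0$ and $S^{-1}$ on $X_1$. For all $T$ near $T_0$, the operator $G=TS$ is invertible and $G^{-1}D\subset D_\xi$. Moreover, if $A=G^{-1}T|_{X_0}$, then $u=\xi\circ A$ has norm at most $1$. The set $G^{-1}T(C)$ consists of the points
$$y_n=t_n+c_nk+Ax_n,\qquad\hbox{and}\qquad\xi(y_n)=c_n+u(x_n).$$

By Lemma 4.2(b), ${\rm cl}\{y_n\}$ contains $P+ck+Ag$ for every $(g,c)\in\Gamma$. Since $\Gamma$ is bounded, we may pass to a limit along a sequence with $c+u(g)\to\lambda(u)$. Thus ${\rm cl}\{y_n\}$ contains a disc $P+b$ with $\xi(b)=\lambda(u)$.

If a point $y$ of this disc lies in $y_n+D_\xi$, then
$$|y-y_n|\le\xi(y-y_n)=\lambda(u)-c_n-u(x_n).$$
By Lemma 4.2(c), such points fill at most half of the $(m-1)$-dimensional volume of the disc. Hence some $y\in{\rm cl}\{y_n\}$ lies outside $\{y_n\}+D_\xi$. Then $Gy\in{\rm cl}\,T(C)$ and $Gy\notin T(C)+D$. This proves (a).

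A minimizer of $\xi$ on the nonempty compact set ${\rm cl}\,T(C)\cap(Gy-D)$ is efficient in ${\rm cl}\,T(C)$. It is not in $T(C)$, because $Gy\notin T(C)+D$. This proves (b).\eop

{\bf Remark 4.1.} Theorem 4.2 applies with $m=2$ to every space containing $\ell_2$, and so to every $L_q[0,1]$, $1\le q<\infty$. The feasible set may also be taken to be a ball containing $C$, with the Lipschitz objective $Tx+L\,{\rm dist}(x,C)k_0$. For $L\ge2\|T\|$ its upper image is again $T(C)+D$.

\medskip
It remains to show that Theorem 3.3 does not extend to $q>1$.

\medskip
{\bf Theorem 4.3.} {\sl Let $1<q<\infty$, $Y=\R^2$, $D=\R^2_+$ and $k_0=(1,1)$. There are a closed bounded set $C\subset\ell_q$ and a compact-valued, Hausdorff continuous map $f$ on $C$, with $f(C)$ bounded, such that {\rm (P3)} fails for every $u$ with $\|u\|\le1$.}

\medskip
{\bf Proof.} Take an integer $\nu\ge q'$ and give $P=[0,3]^\nu$ the maximum metric $d$. For $j\ge1$ let $P_j$ be a finite $2^{-j}$-net in $P$. Split the unit vector basis of $\ell_q$ into vectors $e_{j,\tau}$ $(j\ge1,\ \tau\in P_j)$ and $e'_l$ $(l\ge1)$. Put
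$$Q=P\times\prod_{j\ge1}[0,2^{1-j}].$$
We regard $\omega=(t,\zeta)\in Q$ as one sequence $(\omega_l)_{l\ge1}$. The set $Q$ is compact in the supremum norm. The map $\iota(\omega)=\sum_l2^{-l}\omega_le'_l$ is injective and $1$-Lipschitz. So
$$C=\{e_{j,\tau}+\iota(\omega):\ j\ge1,\ \tau\in P_j,\ \omega\in Q\}$$
is a bounded union of uniformly separated compact sets, and it is closed.

For $x=e_{j,\tau}+\iota(\omega)$ with $\omega=(t,\zeta)$, define
$$\psi(x)=d(t,\tau)-\zeta_j,\qquad b_0(x)=\frac1j,\qquad
b_{2l-1}(x)=4\omega_l,\qquad b_{2l}(x)=-4\omega_l.$$
The numbers $\beta_n=\sup_C|b_n|$ are summable. Put $s_0=0$ and $s_{n+1}=s_n+\beta_n+\beta_{n+1}$, and let
$$f(x)={\rm cl}\big\{(s_n,-s_n)+(b_n(x)+\psi(x))k_0:\ n\ge0\big\}.$$
This map is compact-valued and Hausdorff continuous, and $f(C)$ is bounded.

A point $(\sigma,-\sigma)+rk_0$ lies in $D$ exactly when $r\ge|\sigma|$. Also $|b_n-b_{n'}|\le|s_n-s_{n'}|$ on $C$. It follows that $x'\preceq_ux$ if and only if
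$$b_n(x')+\psi(x')+u(x')\le b_n(x)+\psi(x)+u(x)\quad\hbox{for all }n\ge0.\eqno(4.5)$$

Let $\|u\|\le1$. The cubes $\{t:\ d(t,\tau)<|u(e_{j,\tau})|\}$ have total volume at most $2^\nu\sum|u(e_{j,\tau})|^\nu\le2^\nu<3^\nu$. Choose $t\in P$ outside all of them. Then
$$\zeta_j:=\min_{\tau\in P_j}\big(d(t,\tau)+u(e_{j,\tau})\big)\in[0,2^{1-j}],$$
so $\omega=(t,\zeta)\in Q$. The numbers $h_{j,\tau}=d(t,\tau)+u(e_{j,\tau})-\zeta_j$ are nonnegative, and for every $j$ at least one of them is zero. Put
$$\Omega=\{e_{j,\tau}+\iota(\omega):\ h_{j,\tau}=0\}.$$
On $\Omega$ the function $\psi+u$ has the constant value $u(\iota(\omega))$.

Let $x\in\Omega$ and $x'=e_{j',\tau'}+\iota(\omega')\preceq_ux$, and write $\delta=\|\omega'-\omega\|_\infty$. Using (4.5) for all $n\ge1$, we obtain
$$4\delta+\psi(x')+u(x')\le u(\iota(\omega)).$$
On the other hand, replacing $\omega'$ by $\omega$ changes $\psi$ by at most $2\delta$ and $u$ by at most $\delta$. Hence
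$$\psi(x')+u(x')\ge h_{j',\tau'}+u(\iota(\omega))-3\delta.$$
Thus $\delta=h_{j',\tau'}=0$, that is, $x'\in\Omega$.

For two points of $\Omega$, condition (4.5) reduces to $j'\ge j$. So $\Omega$ contains no minimal point, and no minimal point lies below a point of $\Omega$.\eop

We collect the results for the spaces $\ell_q$. Say that a property {\it can always be achieved} if, for all $C$ and all $f$ with bounded values satisfying (H1)--(H3), it holds for functionals $u$ of arbitrarily small norm.

\medskip
{\bf Corollary 4.1.} {\sl Let $X=\ell_q$, $1\le q<\infty$, let $m\ge2$, $D=\R^m_+$ and $k_0=(1,\dots,1)$. Then

{\rm (a)} {\rm (P1)} can always be achieved;

{\rm (b)} {\rm (P2)} can always be achieved if and only if $(m-1)(q-1)<1$;

{\rm (c)} {\rm (P3)} can always be achieved if and only if $q=1$.

In each positive case the property holds for a residual set of $u$.}

\medskip
{\bf Proof.} Part (a) is Theorem 3.1. If $(m-1)(q-1)<1$, then either $q=1$ or $m<q'$. In both cases Theorem 3.2 applies, by the estimates in the proof of Corollary 2.1. Otherwise $q\ge m/(m-1)$, and the inclusion $\ell_{m/(m-1)}\to\ell_q$ is noncompact. We then take for $f$ an operator from the open set in Theorem 4.2. This proves (b).

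Part (c) follows from Theorems 3.3 and 4.3. To pass from two objectives to $m$, use the order embedding $(y_1,y_2)\mapsto(y_1,y_2,\dots,y_2)$.\eop

{\bf Corollary 4.2.} {\sl For $1<q\le2$ and a nonempty compact metric space $P$, the following are equivalent:

{\rm (i)} for every closed bounded $C\subset\ell_q$ and every admissible family $\{\phi_t\}_{t\in P}$, there are arbitrarily small $u$ such that every $\phi_t+u$ attains its minimum;

{\rm (ii)} ${\cal H}^{1/(q-1)}(P)=0$.}

\medskip
{\bf Proof.} Theorem 2.1 and Corollary 2.1(i) show that (ii) implies (i). Theorem 4.1 with $s=1/(q-1)\ge1$ gives the converse.\eop

{\bf Remark 4.2.} For $2<q<\infty$ the same results show that (ii) implies (i), and that (i) fails when the Hausdorff dimension of $P$ exceeds $1/(q-1)$. For these $q$ we have not decided the case in which $P$ has dimension exactly $1/(q-1)$ and positive measure. That case plays no part in Corollary 4.1.

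\bigskip
\noindent{\bf References}
\begin{description}
\small

\item{[1]} G. P. Crespi, A. H. Hamel, M. Rocca, C. Schrage, Set relations and approximate solutions in set optimization, arXiv:1812.03300.

\item{[2]} R. Deville, A. Proch\'azka, A parametric variational principle and residuality, J. Funct. Anal., 256 (2009), 3568--3587.

\item{[3]} C. Finet, Variational principles in partially ordered Banach spaces, J. Nonlinear Convex Anal., 2 (2001), 167--174.

\item{[4]} C. Finet, L. Quarta, C. Troestler, Vector-valued variational principles, Nonlinear Anal., 52 (2003), 197--218.

\item{[5]} T. X. D. Ha, Some variants of the Ekeland variational principle for a set-valued map, J. Optim. Theory Appl., 124 (2005), 187--206.

\item{[6]} A. H. Hamel, A. L\"ohne, Minimal element theorems and Ekeland's principle with set relations, J. Nonlinear Convex Anal., 7 (2006), 19--37.

\item{[7]} A. H. Hamel, C. Z\u alinescu, Minimal element theorems revisited, arXiv:1805.12193.

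\item{[8]} F. Heyde, A. L\"ohne, Solution concepts in vector optimization: a fresh look at an old story, Optimization, 60 (2011), 1421--1440.

\item{[9]} W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Almost Fr\'echet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces, Proc. London Math. Soc., 84 (2002), 711--746.

\item{[10]} P. Q. Khanh, D. N. Quy, On generalized Ekeland's variational principle and equivalent formulations for set-valued mappings, J. Glob. Optim., 49 (2011), 381--396.

\item{[11]} J. Lindenstrauss, D. Preiss, J. Ti\v ser, Fr\'echet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces, Ann. of Math. Stud. 179, Princeton Univ. Press, 2012.

\item{[12]} R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

\item{[13]} J. H. Qiu, A pre-order principle and set-valued Ekeland variational principle, arXiv:1311.4951.

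\item{[14]} J. H. Qiu, A revised pre-order principle and set-valued Ekeland variational principle, arXiv preprint, May 2014.

\item{[15]} M. Rocca, Genericity of well-posed vector optimization problems, arXiv:2106.00361.

\item{[16]} C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann., 236 (1978), 171--176.

\item{[17]} H. Topalova, N. Zlateva, Simultaneous perturbed minimization of a convergent sequence of functions, arXiv:2310.19749.

\item{[18]} H. Topalova, N. Zlateva, Generic continuity of the perturbed minima of certain parametric optimization problems, arXiv:2410.09526.

\item{[19]} L. Zaj\'{\i}\v cek, On the points of multiplicity of monotone operators, Comment. Math. Univ. Carolin., 19 (1978), 179--189.

\item{[20]} A. J. Zaslavski, A generic result in vector optimization, J. Inequal. Appl., 2006, Article ID 54027.

\end{description}
\end{document}
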